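# A phase transition in the running time of the path compression algorithm for the alldifferent constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bounds consistency algorithm of López-Ortiz, Quimper, Tromp and van Beek for the alldifferent constraint uses path compression on unbalanced trees. It takes $O(n\log n)$ time and beats linear time alternatives in experiments. In this paper we ask whether the logarithm is ever paid on ordinary inputs. We show that it is paid on the random problems on which the algorithm was first tested. Let $n$ domains be independent uniform subintervals of $[1,\beta n]$, with $\beta\ge1$ fixed. Apart from sorting, one call takes $\Theta(n\log n)$ time with high probability if $\beta<2$, and $O(n)$ expected time if $\beta\ge2$. We give a corresponding criterion for smooth nonuniform distributions. The proof rests on a new inequality for path compression. It also shows that, when each link puts a new root above a single growing tree and there are at least two finds per link, uniformly random finds attain the worst case order of Tarjan and van Leeuwen.

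## 1 Introduction

A constraint solver calls its propagators at every node of a search tree, so the cost of a single call matters. Propagators are usually compared by worst case bounds and by experiments. For bounds consistency of the alldifferent constraint, the two comparisons disagree.

Puget [11] gives an $O(n\log n)$ algorithm for a constraint on $n$ variables. Mehlhorn and Thiel [10] give one that is linear once the bounds are sorted. López-Ortiz, Quimper, Tromp and van Beek [8] give a short algorithm based on path compression. They prove an $O(n\log n)$ bound, and note that the data structure of Gabow and Tarjan [3] makes it linear. They measure the simple version to be faster than both linear algorithms, and describe its incremental behavior on random problems as nearly linear. This suggests that its logarithm appears only on contrived inputs, if at all.

The literature on path compression suggests the same. Fischer [2] and Tarjan and van Leeuwen [12] prove tight bounds for compression without balancing, using carefully built sequences of operations. Yao [13] proves that the expected time is linear in the random spanning tree model. Goel et al. [6] prove an inverse Ackermann bound for linking by a random order of the elements. Chassaing and Marchand [1] relate union-find to parking, but study the cost of relabeling sets. The closest work to ours concerns *path reversal*, in which each access creates a new root. Ginat, Sleator and Tarjan [4] give its amortized cost, and its average cost is a harmonic number (see Lavault [7]). That average is obtained by exact enumeration, which does not apply when roots change irregularly and whole trees are merged.

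In this paper we show that the algorithm of [8] takes $\Theta(n\log n)$ time on almost all of its own random problems, and we locate the point at which it becomes linear. We know of no earlier superlinear lower bound for this algorithm. Since the bounds of these problems can be sorted in linear time, their asymptotic ranking of the algorithms is the reverse of the measured one. Our main tool, Theorem 3, is a lower bound for compressions from random nodes that holds under any linking rule.

## 2 Background

We first describe the algorithm in terms of trees, and then define the random problems.

By *the algorithm* we mean Figure 1 of [8], which updates the lower bounds. It processes the domains $[\min_i,\max_i]$ in order of nondecreasing maximum. We break ties by a fixed numbering of the variables, and do not count the time for sorting.

A *bound* is a number of the form $\min_i$ or $\max_i+1$. The bounds cut the values into *blocks*, each running from one bound up to, but excluding, the next. With a dummy block of length 2 at each end, there are $N\le2n+1$ blocks. Block $z$ is a *node*, and $c_z$ denotes its length.

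The arrays `t` and `d` carry out Glover's rule [5]: $x_i$ *takes* the smallest unused value that is at least $\min_i$. Blocks therefore fill from left to right, and `d[z]` counts the unused values of block $z$. A full block has parent `t[z]`, and the other blocks are roots. The tree of a root consists of the root and the maximal sequence of full blocks just before it.

The failure test compares $\max_i+1$ with the first unused value after the one taken. Hence the algorithm fails at the first iteration in which $x_i$ takes a value above $\max_i$. For the analysis we let Glover's rule continue through all $n$ variables. A *run* is a maximal interval of used values.

**Definition 1 (Operation)** An *operation* on a forest has a start node $u_0$ and a root $r$, its *target*. Let $u_0,\dots,u_\ell$ be the path from $u_0$ to its root.

(i) In a *plain* operation, $r=u_\ell$, and $u_0,\dots,u_{\ell-1}$ become children of $r$.

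(ii) In a *linking* operation, $r\ne u_\ell$, and $u_0,\dots,u_\ell$ become children of $r$.

The *cost* is $\ell+1$. The *merge term* is $\mu=\ln\binom{K+k}{k}$, where $k$ is the number of nodes attached to $r$, and $K$ is the number of other children of $r$ afterwards.

The start node of $x_i$ is the block that begins at $\min_i$. Let $z$ be its root. If block $z$ does not become full, the iteration performs one plain operation, and we call it a *plain iteration*. Otherwise its effect is that of an *auxiliary* plain operation from $z+1$, followed by a linking operation from the start node to the root of $z+1$. The calls to `pathmax` on `t` read exactly these paths. So the running time is at least proportional to the total cost, which we denote by $V$.

**Example 1 (Puget [11])** The domains $[3,4]$, $[2,4]$, $[3,4]$, $[2,5]$, $[3,6]$, $[1,6]$ give the blocks $\{1\},\{2\},\{3,4\},\{5\},\{6\}$, besides the dummies. The variables take $3,2,4,5,6,1$. Only the first iteration is plain. In general, the iteration that takes $v$ is plain exactly when $v+1$ is not a bound.

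**Definition 2 (Smooth model)** A *smooth model* has a constant $\kappa\geq1$ and a continuous *load* $\rho$ on $[0,1]$. For each $n$ there are $D$ values, $n\le D\le\kappa n$. The domains are independent, and each equals $[a,b]$, $1\le a\le b\le D$, with probability $p(a,b)$, where
$$\frac1\kappa\le D^2p(a,b)\le\kappa,\qquad \max_a\Big|\,n\sum_b p(a,b)-\rho(a/D)\Big|\to0 .$$

Thus $\rho$ is the expected number of minima per value. Necessarily $\rho(1)=0$.

In the *uniform model* with ratio $\beta\ge1$, we have $D=\lfloor\beta n\rfloor$ and all intervals are equally likely. This model is smooth, with $\rho(y)=2(1-y)/\beta$. The random problems without holes in [8] have $\beta=1$. Our proofs also cover the variant that draws two independent values and sorts them.

We write w.h.p. for "with probability tending to 1". We use Chernoff's bound in the following form. If $X$ is binomial with mean at most $\theta j$, where $\theta\le1$, then
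$$\Pr[X\ge j]\le(\theta e^{1-\theta})^j\le e^{-(1-\theta)^2j/2}.\tag{1}$$
We also use McDiarmid's inequality [9]. If changing one domain changes a quantity by at most $c$, then the quantity deviates from its mean by $y$ or more with probability at most $2e^{-2y^2/(nc^2)}$.

## 3 Our result

In this section we determine the running time in smooth models. Section 4 specializes the analysis to obtain our main result.

**Theorem 1** *Consider the uniform model with fixed ratio $\beta\ge1$. If $\beta<2$, the algorithm takes $\Theta(n\log n)$ time, both w.h.p. and in expectation. If $\beta\ge2$, its expected time is $O(n)$.*

**Theorem 2** *Consider a smooth model.*

*(i) If $\max\rho>1$, there are constants $c,\gamma>0$ such that w.h.p. the algorithm either fails within its first $\lceil(1-\gamma)n\rceil$ iterations or has $V\ge cn\ln n$.*

*(ii) If $\max\rho<1$, the expected time is $O(n)$.*

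When $D=n$ we have $\int_0^1\rho=1$ and $\rho(1)=0$. So every smooth model of a permutation constraint falls under (i).

The idea is as follows. Where the load exceeds 1, a long run forms, and the root of its tree keeps moving to the right. A random start node in this tree carries about $\ln n$ units of information. A linking operation can store that much in the shape of the tree, but a plain operation cannot, and must pay for it in path length.

### 3.1 Compressing from random nodes

The *size* of a node is the number of its descendants, itself included. For a multiset $W$ of numbers $0<w_1\le\dots\le w_j$, put
$$\psi(W)=\sum_{i=1}^{j}\ln(w_1+\dots+w_i).$$
Listing $W$ in any other order can only increase this sum.

**Lemma 1 (Merging)** *(i) Removing $w_i$ from $W$ lowers $\psi$ by at least $\ln(w_1+\dots+w_i)$.*

*(ii) $\psi(W\uplus W')\le\psi(W)+\psi(W')+\ln\binom{|W|+|W'|}{|W|}$.*

**Proof:** For (i), the $i$th prefix sum disappears and no other one increases.

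For (ii), let $\Pi$ denote the product of the prefix sums of a sequence. We use the classical shuffle identity: the sum of $1/\Pi$ over all interleavings of $W$ and $W'$ is $1/(\Pi(W)\Pi(W'))$. It follows by induction on the length. If $W$ and $W'$ have totals $s$ and $s'$, the interleavings ending in an element of $W$ contribute the fraction $s/(s+s')$ of this value, and the others contribute $s'/(s+s')$. Some interleaving contributes at least the average, which gives (ii). ∎

Consider a process that starts from one-node trees and performs a bounded number of operations. At each step it has two choices, which may depend on the past and on fresh random bits. It may perform any plain operation. Or it may name a tree and a target, after which the start node is drawn uniformly from the named tree. Call operations of the second kind *random*.

**Theorem 3 (Random compressions)** *Let $S$ be the sum, over the random plain operations, of the natural logarithm of the number of nodes in the tree. For every $\lambda>0$, with probability at least $1-e^{-\lambda}$,*
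$$S\le 3V\ln2+\sum\mu+2\lambda,\tag{2}$$
*where $V$ and $\sum\mu$ are taken over all operations.*

**Proof:** Let $\Psi$ be the sum over all nodes of $\psi$ applied to the sizes of the node's children. Initially $\Psi=0$, and always $\Psi\ge0$.

Consider an operation with path $u_0,\dots,u_\ell$, and let $s_j$ be the size of $u_j$ beforehand. For $j\ge1$, sort the children of $u_j$ by size, with ties broken in a fixed way. Let $P_j$ be the total size of these children up to and including $u_{j-1}$.

The operation removes $u_{j-1}$ from the children of $u_j$, for each $j\geq1$. It then gives the target $k$ children, of sizes $s_0,s_1-s_0,\dots,s_{k-1}-s_{k-2}$. Here $k=\ell$ for a plain operation and $k=\ell+1$ for a linking one. No other child changes size. In the order listed, the new children have prefix sums $s_0,\dots,s_{k-1}$. By Lemma 1,
$$\Delta\Psi\le-\sum_{j=1}^{\ell}\ln P_j+\sum_{j=0}^{k-1}\ln s_j+\mu.\tag{3}$$
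Since $P_j\ge s_{j-1}$, every plain operation has $\Delta\Psi\le\mu$.

For a random operation put $\xi_0=\ln s_0$ and $\xi_j=\ln\big(s_j/(1+P_j)\big)$. Then $\ln P_j\ge\ln s_j-\xi_j-\ln2$. So (3) gives
$$\Delta\Psi\le\sum_{j=0}^{\ell}\xi_j+\ell\ln2+\mu-\begin{cases}\ln s_\ell&\text{if the operation is plain,}\\0&\text{if it is linking.}\end{cases}$$
Summing over all operations, we obtain $S\le\sum\xi+V\ln2+\sum\mu$.

It remains to bound $\sum\xi$. Generate each uniform start node by walking down from the root. At a node of size $s$, draw $U$ uniformly from $\{1,\dots,s\}$. Stop if $U=1$. Otherwise move to the first child, in sorted order, whose prefix sum is at least $U-1$.

The $\xi$ of this node is at most $\ln(s/U)$. Hence, conditionally on the past,
$$\mathbb E\,e^{\xi/2}\le\frac1s\sum_{U=1}^s\sqrt{s/U}\le2 .$$
The product of the factors $e^{\xi/2}/2$ over all visited nodes is therefore a nonnegative supermartingale. It has at most $V$ factors. By Markov's inequality, $\sum\xi\le2V\ln2+2\lambda$ with probability at least $1-e^{-\lambda}$. ∎

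Suppose that a root starts without children and is the target of $m$ operations, which attach $k_1,\dots,k_m$ nodes. Their merge terms sum to at most
$$\ln\binom{k_1+\dots+k_m}{k_1,\dots,k_m}\le(k_1+\dots+k_m)\ln m.\tag{4}$$

**Corollary 1** *Let $2\le m\le N$. In round $t=1,\dots,N-1$, perform $m$ finds with path compression from independent uniform nodes of $\{1,\dots,t\}$. Just before the last of them, make $t$ a child of $t+1$. With probability at least $1-e^{-N}$, the finds visit at least*
$$\frac{(m-1)\ln\big((N-1)!\big)-2N}{\ln(8m)}$$
*nodes.*

**Proof:** Each round consists of $m-1$ random plain operations and one random linking operation. Thus $S=(m-1)\ln((N-1)!)$, and (4) gives $\sum\mu\le V\ln m$. Apply Theorem 3 with $\lambda=N$. ∎

This is $\Omega(mN\log N/\log m)$. It matches the worst case $\Theta(f\log_{1+f/N}N)$ for $f\ge N$ finds with arbitrary links [12].

### 3.2 Blocks and runs

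We now fix a smooth model, and put $\Lambda=\lceil\ln^2n\rceil$ and $\sigma=\exp((\ln n)^{1/3})$.

**Lemma 2 (Blocks)** *For each fixed $g$ there is a constant $C_g$ such that w.h.p. $\max_zc_z\le\Lambda$ and $\sum_zc_z^g\le C_gn$.*

**Proof:** Each value in $[1,D+1]$ is a bound of exactly $D$ of the possible domains, and each domain has two bounds. So $j$ consecutive values contain no bound with probability at most
$$\Big(1-\frac{j}{2\kappa D}\Big)^n\le e^{-j/(2\kappa^2)}.$$
This proves the first claim and gives $\mathbb E\sum_z c_z^g=O(n)$. Changing one domain changes $\sum_z\min(c_z,\Lambda)^g$ by $O(\Lambda^g)$. McDiarmid's inequality gives the second claim. ∎

**Lemma 3 (Plain iterations)** *Suppose $\max\rho>1$. There is a $\gamma>0$ such that the following holds w.h.p. If the first $n'=\lceil(1-\gamma)n\rceil$ iterations succeed, then at least $\gamma n$ of them are plain iterations in trees with at least $\sqrt n$ nodes.*

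**Proof:** Choose $y_0>0$ with $\rho(y_0)>1$, and let $G(y)=\int_{y_0}^y(\rho-1)$. Since $\rho(1)=0$, the number $y^*=\inf\{y>y_0:\rho(y)<1\}$ is less than 1. Also $G(y^*)>0$. By continuity there are $y_1$ and $\varepsilon>0$ such that $[y_1-\varepsilon,y_1+\varepsilon]\subset(y_0,1)$, and on this interval $\rho\le1-2\varepsilon$ and $G\ge\varepsilon$.

We consider the values $v\in[y_1D,(y_1+\varepsilon)D]$. Let $X_j(v)$ be the number of minima in $[v-j+1,v]$. Two facts hold w.h.p. for all these $v$.

First, $v$ is eventually used. For $j=v-\lceil y_0D\rceil+1$, the mean of $X_j(v)$ is at least $j+\varepsilon D-o(D)$. So $X_j(v)\ge j$ except with exponentially small probability. If $v$ stayed unused, these variables would have to fit into $j-1$ values.

Second, $X_j(v)<j$ for all $j$ with $\Lambda<j\le\varepsilon D$. This follows from (1) and a union bound, since the mean is at most $(1-\varepsilon)j$.

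Call $v$ *good* if $v+1$ is not a bound and $X_j(v)<j$ for $1\le j\le\Lambda$. The first condition has probability at least $(1-\kappa/D)^n\ge e^{-\kappa}-o(1)$. Given this condition, the domains remain independent and identically distributed. For $j\le\Lambda$, each minimum then lies in $[v-j+1,v]$ with some probability $0<p_j\le(1-\varepsilon)j/n$.

As in the usual proof of the ballot theorem, $X_j(v)/p_j$ is a reverse martingale in $j$, with mean $n$. By Doob's inequality it reaches $n/(1-\varepsilon)$ with probability at most $1-\varepsilon$. So $v$ is good with probability at least $\varepsilon e^{-\kappa}-o(1)$.

Changing one domain changes the number of good values by $O(\Lambda)$. Hence w.h.p. there are at least $2\gamma n$ good values, where $\gamma=\varepsilon^2e^{-\kappa}/5$.

When a good $v$ is taken, let $[v-j+1,v]$ be the part of its run up to $v$. The variables holding these values have their minima in this interval, so $X_j(v)\ge j$. This forces $j>\varepsilon D$. The iteration is plain, because $v+1$ is not a bound. By Lemma 2 its tree has at least $\varepsilon D/\Lambda\ge\sqrt n$ nodes. At most $\gamma n$ good values are taken after iteration $n'$. ∎

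To bound the merge terms, we need to know that long runs seldom grow to the left. Let $v$ be unused, and let $R$ be the run ending at $v-1$. Iteration $i$ *feeds* $v$ if no earlier iteration has failed, $|R|\ge\sigma-1$, and $x_i$ takes the value just before $R$.

**Lemma 4 (Feeds)** *W.h.p. no value is fed more than $\Lambda$ times, and there are at most $n\sigma^{-1/3}$ feeds in all.*

**Proof:** Condition on all maxima, and reveal the minima in processing order. They are independent, and the probabilities of any two outcomes of $\min_i$ in $[1,\max_i]$ differ by a factor of at most $\kappa^2$.

A feed of $v$ occurs when $\min_i\in R'$, where $R'$ consists of the value just before $R$ and the run, possibly empty, that precedes that value. Before a failure we have $R\subseteq[1,\max_i]$. So, conditionally on the past,
$$\Pr[\min\nolimits_i\in R']\le\kappa^2\,\frac{|R'|}{|R|}\,\Pr[\min\nolimits_i\in R].\tag{5}$$

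Fix $v$. A feed with $|R'|\ge|R|$ at least doubles $R$, so there are at most $\log_2n$ of these. The other feeds compete with the event $\min_i\in R$, which uses up $v$. By (5), at least $j$ of them occur with probability at most $(\kappa^2/(1+\kappa^2))^j$. A union bound over $v$ proves the first claim.

The runs $R$ for different $v$ are disjoint. So by (5), an iteration makes a feed with $|R'|\le\sqrt\sigma$ with probability at most $\kappa^2\sqrt\sigma/(\sigma-1)$.

Every other feed joins two runs of length at least $\sqrt\sigma-1$. The number of such runs increases at most $n/(\sqrt\sigma-1)$ times, since each increase involves that many values not previously in such a run. It therefore decreases at most that often. The expected number of feeds is thus $O(n/\sqrt\sigma)$, and Markov's inequality proves the second claim. ∎

### 3.3 Bounding the merge terms

The next lemma is the standard upper bound argument for path compression, in the style of [4, 12]. For an operation whose path has sizes $s_0,\dots,s_\ell$, put
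$$\delta=\sum_{j=1}^{\ell-1}\ln\frac{s_j}{s_j-s_{j-1}}.$$

**Lemma 5 (Trade-off)** *For every $q\ge2$, the cost of the operation is at most $2+q\ln s_\ell+\delta/\ln q$. The sum of $\delta$ over all operations is at most $N\ln N$. Over the operations in trees with fewer than $\sigma$ nodes, it is at most $N\ln\sigma$.*

**Proof:** At most $\delta/\ln q$ terms of $\delta$ are $\ln q$ or more. Each other term has $s_j/s_{j-1}>e^{1/q}$, so there are at most $q\ln s_\ell$ of those. Each term is the decrease in the logarithm of the size of a nonroot, and the size of a nonroot never increases. ∎

**Lemma 6 (Merge terms)** *For each $\eta>0$ there is a constant $M$ such that w.h.p. every initial sequence of successful iterations satisfies*
$$\sum\mu\le V\ln(2M)+\eta n\ln n .$$

**Proof:** Call an operation *large* if the tree of its target has at least $\sigma$ nodes afterwards, and *small* otherwise. A small operation has $\mu\le k\ln\sigma$. By Lemma 5 with $q=2$, the small operations have total cost $O(n\ln\sigma)$. Their merge terms sum to $O(n\ln^2\sigma)=o(n\ln n)$.

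Let $m_r$ be the number of large operations with target $r$. Let $e_r$ be the number of feeds of values in block $r$. We claim that
$$m_r\le c_r+2e_r .$$
There are at most $c_r-1$ plain iterations with root $r$. Among the iterations that link into the tree of $r$ while it has fewer than $\sigma$ nodes, at most one performs a large operation, and it performs only one. Every later link into this tree feeds the first unused value of block $r$, and accounts for two operations. This proves the claim.

By Lemmas 2 and 4, w.h.p. $e_r\le\Lambda^2$ for all $r$, and at most $n\sigma^{-1/3}$ of the $e_r$ are nonzero. So for fixed $g$ and $M$, w.h.p.
$$\sum_{r:\,m_r>M}m_r^{g+2}\le\frac{C_{g+3}\,n}{M}+n\sigma^{-1/3}(3\Lambda^2)^{g+2}=\Big(\frac{C_{g+3}}M+o(1)\Big)n.\tag{6}$$

Suppose that $r$ has $K_0$ children before its first large operation, and that its large operations attach $k^*$ nodes in total. As in (4), their merge terms sum to at most
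$$\ln\binom{K_0+k^*}{k^*}+k^*\ln m_r\le(K_0+k^*)\ln2+k^*\ln m_r .$$
Over all $r$, the terms $(K_0+k^*)\ln2$ sum to at most $V\ln2$. The terms $k^*\ln m_r$ with $m_r\le M$ sum to at most $V\ln M$.

If $m_r>M\geq2$, apply Lemma 5 with $q=m_r^g$, where $g\geq1$. For each large operation with target $r$, the cost times $\ln m_r$ is at most $3m_r^{g+1}\ln N+\delta/g$. By (6), these contributions sum to at most
$$\Big(\frac{3C_{g+3}}{M}+\frac2g+o(1)\Big)n\ln n .$$
Choose first $g$ and then $M$ large enough. ∎

### 3.4 Time complexity

The algorithm's start nodes are not uniform, and its blocks depend on variables that it has not yet processed. The exponential tail in Theorem 3 lets us overcome both difficulties by counting.

**Lemma 7 (Transfer)** *Fix $n'\le n$. W.h.p., if the first $n'$ iterations succeed, then they satisfy $S\le3V\ln2+\sum\mu+O(n)$. Here $S$ is the sum of the logarithms of the tree sizes over the plain iterations.*

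**Proof:** Fix the set of bounds, in one of at most $2^{D+1}$ ways. The evolution of `t` and `d` then depends only on the sequence of start nodes.

Draw $n$ start nodes independently and uniformly from the $N$ nodes. Run the updates of `t` and `d` for $n'$ iterations. Stop earlier if a start node lies in the tree of the last node, which never happens in a successful iteration.

Reveal each start node in two stages, first its tree and then its position in that tree. The first stage determines the target and any auxiliary operation. So this is a process of the kind covered by Theorem 3, and at most $e^{-\lambda}N^n$ sequences of start nodes violate (2).

Each sequence of start nodes determines the minima in processing order. In the smooth model, a given sequence of minima has probability at most
$$\binom{D+n}{n}\,n!\,\Big(\frac{\kappa}{D^2}\Big)^n .$$
The first factor bounds the number of nondecreasing sequences of maxima, and the second counts the orders of the variables. Since $N\le3n$ and $n\le D$, inequality (2) fails with probability at most
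$$e^{-\lambda}\,2^{2D+n+1}(3\kappa)^n .$$
This tends to 0 when $\lambda$ is a sufficiently large constant times $n$. ∎

**Proof of Theorem 2(i):** Take $\gamma$ and $n'$ from Lemma 3, and $M$ from Lemma 6 with $\eta=\gamma/4$. W.h.p., if the first $n'$ iterations succeed, then Lemmas 3, 6 and 7 give
$$\frac\gamma2\,n\ln n\le S\le V\ln(16M)+\frac\gamma4\,n\ln n+O(n).$$
Hence $V\ge cn\ln n$ for a constant $c>0$. ∎

For the upper bounds, we apply the analysis of [8] to each run separately. Let $\operatorname{len}(v)$ be the length of the run containing $v$ after all $n$ variables have taken values, or 0 if $v$ is unused.

**Lemma 8 (Runs)** *The running time is $O\big(\sum_{v=1}^{D+n}\ln(2+\operatorname{len}(v))\big)$.*

**Proof:** A rightward pointer of `t` spans only full blocks. A rightward pointer of the Hall interval array `h` spans only blocks inside Hall intervals already found, and these are full as well. So each rightward chain followed in iteration $i$ stays within the final run containing $\min_i$, apart from its last index.

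A final run of length $j$ involves $O(j)$ indices and at most $j$ iterations. By Lemma 3 of [8], compressing a chain in it raises $\lfloor\log_2(\text{pointer length})\rfloor$ at all but $O(\log(2+j))$ of the chain's indices. This quantity never decreases and is $O(\log(2+j))$. The run therefore costs $O(j\log(2+j))$.

Each index passed on a leftward chain of `h` is turned into a rightward pointer for good. Those chains cost $O(n)$ in total. ∎

Suppose that in every interval $I$ of positive integers containing $v$, the expected number of minima is at most $(1-\varepsilon)|I|$. A final run of length $j$ contains exactly $j$ minima. So (1) gives $\Pr[\operatorname{len}(v)=j]\le je^{-\varepsilon^2j/2}$, and therefore $\mathbb E\operatorname{len}(v)=O(\varepsilon^{-6})$. By Jensen's inequality,
$$\mathbb E\ln(2+\operatorname{len}(v))=O\big(1+\ln(1/\varepsilon)\big).\tag{7}$$

**Proof of Theorem 2(ii):** For large $n$, the hypothesis of (7) holds for every $v$ with $\varepsilon=(1-\max\rho)/2$. Apply Lemma 8. ∎

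## 4 Uniform random problems

We now prove Theorem 1. The maximum load is $2/\beta$, so Theorem 2(ii) covers $\beta>2$.

We first consider $\beta<2$. In view of Theorem 2(i) and the worst case bound of [8], it suffices to show that w.h.p. none of the first $n'=\lceil(1-\gamma)n\rceil$ iterations fails.

Suppose that iteration $i\le n'$ is the first to fail, by taking $v>\max_i$. Let $[v-k,v]$ be the part of its run up to $v$. The $k+1\le i$ variables holding these values have their domains inside $[v-k,v-1]$. So some subinterval of $[1,D]$ of length $k$, with $1\le k\le(1-\gamma)n$, contains $k+1$ domains.

The expected number of domains inside a given interval of length $k$ is at most $\theta(k+1)$, where $\theta=kn/D^2\le k/n$. By (1), the probability of such a failure is at most
$$D\sum_{k\le\Lambda}\Big(\frac{e\Lambda}{n}\Big)^2+D\sum_{k>\Lambda}e^{-\gamma^2k/2}=o(1),$$
as required.

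We next consider the critical ratio $\beta=2$. The expected number of minima equal to $a$ is at most $1-\min(a,D)/(2D)$. Averaging over an interval that contains $v$ shows that (7) applies with $\varepsilon=\min(v,D)/(4D)$. By Lemma 8, the expected time is
$$O\Big(n+\sum_{v=1}^{D}\ln\frac Dv\Big)=O(n).$$
This completes the proof of Theorem 1. ∎

The transition is not a satisfiability threshold. For $\beta>1$ we have $\theta\le n/D$ for every $k\le D$, and $n/D$ stays bounded away from 1. The same union bound then shows that the constraint is satisfiable w.h.p., on both sides of $\beta=2$.

## 5 Conclusions

We showed that the logarithm in the algorithm of [8] is paid on almost all uniform random problems with a fixed ratio of values to variables in $[1,2)$, and that it disappears at ratio 2. The speed observed in experiments on such problems must therefore come from constant factors at the sizes tested.

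Our results concern one call of the propagator and not a whole search, and we have not determined the leading constant. The lower bound uses the constant fraction of values that are not bounds, since these give the plain iterations. It does not cover a variant that keeps a node for every value, so that every iteration links. We leave that variant open, along with nonuniform models whose maximum load is exactly 1.
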